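\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}

\title{Quantifying Instability of Shapley Cost-Sharing in Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participants who share rooms, rides or passes form coalitions of at most $K$ members and split each coalition's cost by a fixed mechanism. Bounds on the strong price of anarchy apply to stable coalition structures, which may not exist. This paper asks how much instability is unavoidable. A structure is $\alpha$-stable if no coalition can cut the payments of all its members by a factor greater than $\alpha$. For monotone costs, we show that every non-negative budget balanced mechanism with summability $\sigma$ admits an $O(\sigma\log K)$-stable structure. The same structure withstands side payments and approximates the social optimum within that factor. For the Shapley value, the factor is $(\frac12+o(1))\ln^2K$, without any assumption of submodularity. Our main result is that the exponent two cannot be lowered. There are instances, with costs that are monotone and subadditive on a downward closed family of admissible coalitions, in which every structure is blocked by a factor $\Omega(\log^2K/\log\log K)$. Hence the worst-case instability of Shapley cost-sharing under monotone costs is $(\log K)^{2-o(1)}$, whereas it is $O(\log K)$ under submodular costs.
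\end{abstract}

\section{Introduction}

In a sharing economy, people choose their own partners. Travelers decide with whom to book a room, and passengers decide with whom to take a taxi. A cost-sharing mechanism tells each possible group how its bill would be divided, and each participant looks for a group in which his share is low. Chau and Elbassioni \cite{CE} modeled this process as a coalition formation game with a monotone cost function and at most $K$ participants per coalition. They bounded the cost of every stable coalition structure by the social optimum times a single parameter of the mechanism, its \emph{summability}.

Such a bound says nothing about an instance that has no stable structure. For equal-split, proportional-split and bargaining based cost-sharing, a stable structure always exists \cite{CE}. But these mechanisms see only the cost of a coalition and the stand-alone costs of its members. Mechanisms that charge participants for the cost they cause, such as usage based cost-sharing and the Shapley value, can leave every structure blocked.

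Two questions are therefore studied here:
\begin{enumerate}
\item {\bf Existence of Nearly Stable Structures}: Does small summability guarantee a structure from which no group gains much by leaving? The usual potential argument needs cross-monotonic payments, which many mechanisms do not have.

\item {\bf Instability of the Shapley Value}: The Shapley value is the standard rule for attributing a joint cost, and its summability is at most the harmonic number $\cH_K$. How large a gain must be left to some deviating group, however the participants are arranged?
\end{enumerate}

\begin{table*}[!t]
\centering
\caption{Bounds on worst-case instability. All costs are monotone, and all payments are non-negative and budget balanced.}
\label{tab:summary}
\begin{tabular}{c|c|c|c|c}
\hline\hline
 & Any mechanism & Summability $\sigma$ & Shapley, monotone or subadditive costs & Shapley, submodular costs\\
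\hline
Upper bound & $K$ & $\sigma\cH_K$ & $\frac12\cH_K^2+1$ & $\cH_K$ (by the argument of \cite{Albers})\\
Lower bound & $K-2$ (for some mechanism) & --- & $\Omega(\log^2K/\log\log K)$ & ---\\
\hline\hline
\end{tabular}
\end{table*}

\subsection{Our Contributions}

The \emph{instability} of an instance is the least $\alpha$ for which some coalition structure leaves no group able to cut all its payments by a factor greater than $\alpha$. Costs are monotone throughout, and the admissible coalitions form a downward closed family. Table~\ref{tab:summary} collects the results.
\begin{enumerate}
\item Every non-negative budget balanced mechanism with summability $\sigma$ has instability at most $\sigma\cH_K$. An ascending price cap finds a structure with this guarantee. The structure also withstands side payments, and approximates the social optimum, within the same factor (Theorem~\ref{thm:sum}). Without a bound on summability, instability can be $K-2$ (Theorem~\ref{thm:gen}).

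\item The Shapley value has instability at most $\frac12\cH_K^2+1$ for every monotone cost function (Theorem~\ref{thm:upper}).

\item Our main result is that this is tight up to a factor $O(\log\log K)$. The Shapley value can have instability $\Omega(\log^2K/\log\log K)$, even when deviating groups must use it too and the cost is subadditive on the admissible coalitions (Theorem~\ref{thm:lower}).
\end{enumerate}

Taking $K=n$ gives a statement about classical cooperative games: over all monotone cost games on $n$ players, the worst-case instability of the Shapley value is $(\log n)^{2-o(1)}$. The lower bound is asymptotic, and its construction requires very large $K$.

\section{Related Work}

Applying the Shapley value separately in each coalition of a partition gives the Aumann--Dr\`eze value \cite{AD}. Shenoy \cite{Shenoy} studied which partitions are stable under this rule, and Hart and Kurz \cite{HK} studied a related model. Exact stability is demanding. For rules that divide the output of a coalition, Pycia \cite{Pycia} showed under regularity and richness assumptions that guaranteed stability forces a form of Nash bargaining. The model used here is that of \cite{CE}, which was pursued further in \cite{CEZ}. Both papers bound the cost of exactly stable structures, and \cite{CE} gives a taxi-ride instance that has none under usage based cost-sharing.

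The closest results on approximate stability concern network games. Albers \cite{Albers} used a potential function to obtain $\cH_n$-approximate strong equilibria in network design with fair sharing. Hansen and Telelis \cite{HT} obtained the factor $e$ for facility location games. In both settings payments are cross-monotonic: nobody pays less when a partner leaves. The argument of \cite{Albers} carries over to the Shapley value of a submodular cost, and we record this in Theorem~\ref{thm:upper} for comparison. For general monotone or subadditive costs, we know of no earlier upper bound of order below $K$ and no super-logarithmic lower bound. Work on the cost of stability \cite{CoS} also relaxes the core, but it lets a designer choose the payments freely. Here the mechanism is fixed and only the partition may be chosen.

Several of our tools are known. Summability is due to Roughgarden and Sundararajan \cite{RS}. The potential of the Shapley value is due to Hart and Mas-Colell \cite{HM}, and Dobzinski and Ovadia \cite{DO} use it, with its harmonic bound, for costs that are not submodular. The proof of Theorem~\ref{thm:sum} combines the greedy analysis of set cover \cite{Chvatal} with the one-by-one removal of participants used in \cite{MS,RS,CE}. One logarithmic factor in Theorem~\ref{thm:lower} comes from the standard integrality gap instance for set cover over $\mathbb F_2^d$ \cite{Vazirani}.

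\section{Model}

\subsection{Problem Formulation}

Let $\cN$ be a set of $n$ participants. The \emph{admissible} coalitions form a family $\cF$ of subsets of $\cN$, each with at most $K$ members. The family contains all singletons and is closed under taking subsets. It can thus express compatibility constraints, such as common locations or time windows, as well as the capacity.

A cost function $c:\cF\to\mathbb R$ satisfies:
\begin{enumerate}
\item[(C1)] $c(\varnothing)=0$, and every nonempty coalition has positive cost.
\item[(C2)] \emph{Monotonicity}: $c(S)\le c(T)$ whenever $S\subseteq T$.
\end{enumerate}
We call $(\cN,\cF,c)$ an \emph{instance}. Its cost is \emph{subadditive} if $c(S\cup T)\le c(S)+c(T)$ whenever $S\cup T\in\cF$. It is \emph{submodular} if it is submodular on the subsets of each admissible coalition.

A \emph{coalition structure} $\cP$ is a partition of $\cN$ into admissible coalitions, and $c(\cP)\triangleq\sum_{G\in\cP}c(G)$. A structure $\cP^*$ of least cost is a \emph{social optimum}. We write $\cH_j\triangleq\sum_{r=1}^j1/r$ and $a^+\triangleq\max\{a,0\}$.

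\subsection{Cost-Sharing Mechanisms}

A mechanism assigns a payment $p_i(G)$ to each $i\in G\in\cF$. We always assume that payments are non-negative and \emph{budget balanced}, that is, $\sum_{i\in G}p_i(G)=c(G)$. The payment of $i$ in his coalition of $\cP$ is written $p_i(\cP)$.

For a given instance and mechanism, let $\sigma_j$ be the least non-negative number such that
\begin{equation}\label{eq:sum}
\sum_{r=1}^{j}p_{i_r}(\{i_r,\dots,i_j\})\le\sigma_j\,c(\{i_1,\dots,i_j\})
\end{equation}
for every ordering $i_1,\dots,i_j$ of every admissible coalition of size $j$. The \emph{summability} is $\sigma\triangleq\max_{j\le K}\sigma_j$.

\emph{Shapley cost-sharing} is defined by an arrival process. The members of $G$ arrive at independent uniform times in $[0,1]$, and $G(t)$ is the set that has arrived by time $t$. Each member pays the expected increase of $c(G(t))$ at his own arrival. This definition applies to any monotone set function that vanishes on $\varnothing$. The payments are then non-negative, budget balanced and linear in the function. Participants who never affect the function pay nothing, and deleting them changes no other payment.

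\subsection{Approximate Stability and Instability}

Let $\alpha\ge1$. A nonempty $G\in\cF$ \emph{$\alpha$-blocks} $\cP$ if
$$p_i(\cP)>\alpha\,p_i(G)\quad\text{for all }i\in G.$$
A structure is \emph{$\alpha$-stable} if no coalition $\alpha$-blocks it. The case $\alpha=1$ is the stability notion of \cite{CE}. The \emph{instability} of an instance under a mechanism is the least $\alpha$ for which an $\alpha$-stable structure exists.

A deviating group might also redistribute its cost by side payments. We say that $\cP$ is in the \emph{$\alpha$-core} if
\begin{equation}\label{eq:core}
\sum_{i\in G}p_i(\cP)\le\alpha\,c(G)\quad\text{for all }G\in\cF.
\end{equation}
By budget balance, such a structure is $\alpha$-stable. Summing \eqref{eq:core} over $G\in\cP^*$ also gives $c(\cP)\le\alpha\,c(\cP^*)$. Our upper bounds establish \eqref{eq:core}, while our lower bounds exclude even $\alpha$-stability.

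\section{Preliminary Results}

We first show what budget balance alone guarantees.

\begin{theorem}\label{thm:gen}
Under every mechanism, the structure of singletons is in the $K$-core. For every $K\ge4$, some instance and mechanism have instability at least $K-2$.
\end{theorem}

\begin{proof}
Monotonicity gives $\sum_{i\in G}c(\{i\})\le Kc(G)$, which is the first claim.

For the second, let every nonempty set of at most $K$ participants be admissible with cost $1$. There are three distinguished participants $a_0,a_1,a_2$, indexed modulo $3$, and $K(K+1)$ ordinary ones. A \emph{special} coalition consists of $a_j$, $a_{j+1}$ and $K-2$ ordinary participants. In it, $a_j$ pays $0$, $a_{j+1}$ pays $1/(3K)$, and the ordinary members split the rest equally. In any other coalition the distinguished members split the cost equally. If there are none, one designated member pays it all.

In any structure, at least $K(K-2)$ ordinary participants have no distinguished partner, so at least $K-2$ of them pay $1$. At most one coalition is special. Hence there is a $j$ such that $a_j$ pays a positive amount and $a_{j+1}$ pays at least $1/3$. These two, with $K-2$ ordinary participants who pay $1$, $\alpha$-block for every $\alpha<K-2$.
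\end{proof}

The next lemma recalls the potential of the Shapley value \cite{HM,DO}.

\begin{lemma}\label{lem:pot}
Let $\Phi(G)\triangleq\int_0^1\mathbb E[c(G(t))]\,{\rm d}t/t$. Under Shapley cost-sharing,
$$p_i(G)=\Phi(G)-\Phi(G\setminus\{i\}),\qquad\Phi(G)\le\cH_{|G|}\,c(G).$$
In particular, $\sigma_j\le\cH_j$.
\end{lemma}

\begin{proof}
Put $S=G\setminus\{i\}$. Conditioning on whether $i$ has arrived gives
$$\mathbb E[c(G(t))-c(S(t))]=t\,\mathbb E[c(S(t)\cup\{i\})-c(S(t))].$$
Dividing by $t$ and integrating yields the identity. By monotonicity, $\mathbb E[c(G(t))]\le(1-(1-t)^{|G|})c(G)$, which yields the inequality. Finally, the left side of \eqref{eq:sum} telescopes to $\Phi(\{i_1,\dots,i_j\})$.
\end{proof}

\section{Summable Cost-Sharing Mechanisms}

Consider the following process. A common price cap rises from zero. As soon as some unassigned participants can form an admissible coalition in which nobody pays more than the cap, they do so. Equivalently, each step selects a nonempty admissible coalition of unassigned participants whose largest payment is as small as possible. Ties are broken arbitrarily. The process needs $n^{O(K)}$ evaluations of the payments.

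\begin{theorem}\label{thm:sum}
For every instance and mechanism, this process returns a structure in the $\alpha$-core for
$$\alpha=\sum_{j=1}^K\frac{\sigma_j}{j}\le\sigma\cH_K.$$
In particular, the structure is $\alpha$-stable and costs at most $\alpha\,c(\cP^*)$.
\end{theorem}

\begin{proof}
Let $\cP$ be the output and fix $G\in\cF$. List its members as $i_1,i_2,\dots$ in reverse order of assignment, and put $G_j=\{i_1,\dots,i_j\}$. Let $\theta_j$ be the largest payment in the coalition to which $i_j$ was assigned.

When that coalition was selected, all of $G_j$ was unassigned. Thus every nonempty $S\subseteq G_j$ has a member $i$ with $p_i(S)\ge\theta_j$. Starting from $G_j$, remove such a member repeatedly. Applying \eqref{eq:sum} to the order of removal gives
$$j\theta_j\le\sigma_j\,c(G_j)\le\sigma_j\,c(G).$$
Since $p_{i_j}(\cP)\le\theta_j$, summing over $j$ proves \eqref{eq:core}.
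\end{proof}

The theorem needs no consistency between the payments of different coalitions beyond \eqref{eq:sum}. For example, each coalition may be prescribed its own convex combination of equal-split and Shapley payments. Then $\sigma_j\le2\cH_j$, and the instability is $O(\log^2K)$.

\section{Shapley Cost-Sharing Mechanism}

\begin{theorem}\label{thm:upper}
Under Shapley cost-sharing, every instance has a structure in the $(\frac12\cH_K^2+1)$-core. If the cost is submodular, it has one in the $\cH_K$-core.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:pot} and Theorem~\ref{thm:sum}, because
$$\sum_{j=1}^K\frac{\cH_j}{j}=\frac12\Big(\cH_K^2+\sum_{j=1}^K\frac1{j^2}\Big)<\frac12\cH_K^2+1.$$

For the second, we follow \cite{Albers}. Let $\cP$ minimize $\sum_{S\in\cP}\Phi(S)$, and let $G\in\cF$. Under submodularity, payments do not decrease when other members leave. Hence $\Phi(S)-\Phi(S\setminus G)\ge\sum_{i\in S\cap G}p_i(S)$. Forming $G$ cannot lower the total potential, so $\sum_{i\in G}p_i(\cP)\le\Phi(G)\le\cH_Kc(G)$.
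\end{proof}

The second logarithmic factor cannot be removed.

\begin{theorem}\label{thm:lower}
For every sufficiently large $K$, there is an instance with at most $K$ participants and subadditive cost whose instability under Shapley cost-sharing is
$$\Omega\Big(\frac{\log^2K}{\log\log K}\Big).$$
If subadditivity is not required, the instance can be chosen so that every coalition is admissible.
\end{theorem}

\subsection{Nearly Tight Example}

The instance has three parts.
\begin{enumerate}
\item \emph{Travelers} carry almost all of the cost. However they are partitioned, some admissible set of them pays about $\log^2K/\log\log K$ times its own cost. Such a set could block if it had side payments.
\item \emph{Markers} stand in for side payments. By including suitable markers, a set of travelers can make its Shapley payments follow a prescribed division, up to a constant factor.
\item \emph{Catalysts} are needed for the markers to have any effect. There are too few of them to serve most travelers. With the aid of \emph{timers}, their own cost is arranged so that, in every structure, some of them are willing to deviate.
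\end{enumerate}

Fix a large integer $d$, and put
$$B=2^d,\qquad L=\lfloor d/\log_2(10d)\rfloor,$$
$$m=B^{60},\quad s=mB^2,\quad z=B^{17},\quad\kappa=B^{-5}.$$
All inequalities below are for sufficiently large $d$. A quantity is \emph{negligible} if it is $B^{-\omega(1)}$, uniformly in all choices. An event holds \emph{with high probability} (w.h.p.) if it fails with negligible probability. All costs will be at most $B^{O(1)}$, so such a failure contributes negligibly to any Shapley payment.

We use Chernoff's bound in the following form, together with union bounds over $B^{O(1)}$ events. Let $\mu\ge B/2$ and $\gamma\ge d^{-8}$. A binomial variable with mean at most $\mu$ is w.h.p.\ below $(1+\gamma)\mu$. One with mean at least $\mu$ is w.h.p.\ above $(1-\gamma)\mu$.

\medskip
\subsubsection{Travelers}

There are $L$ \emph{tiers}, and tier $k$ consists of $M_k\triangleq2^kB^{18}$ \emph{markets}. Each market consists of $B-1$ \emph{parties}, indexed by the nonzero vectors of $\mathbb F_2^d$. Each party consists of $s$ travelers. There are at most $B^{82}$ travelers in all.

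In each market, a nonzero $a\in\mathbb F_2^d$ defines a \emph{route}: the union of the $B/2$ parties $v$ with $a\cdot v=1$. A set of travelers is \emph{compatible} if, for every tier, its members from that tier lie in a single route. Its size is then at most $LmB^3/2\le mB^4$.

A party $g$ of tier $k$ has \emph{quota} $m_g=m_k\triangleq m(10d)^k$, which lies in $[m,mB]$. For any set $S$ of participants, define
$$\tau(S)\triangleq\max_g\frac{|S\cap g|}{m_g},\qquad b(S)\triangleq\min\{1,\tau(S)\}.$$
The function $b$ is monotone and subadditive, and one traveler increases it by at most $1/m$. Low tiers are scarce and fill their quotas first. They therefore tend to pay for any coalition that they join in large numbers.

\begin{lemma}\label{lem:trav}
Let $\cA$ be a family of disjoint compatible sets that completely covers at least half of the markets of each tier. Let $\pi_i$ be the Shapley payment of traveler $i$ for $b$ in his set of $\cA$, or $0$ if he is uncovered. Then some compatible set $A_0$ has $\sum_{i\in A_0}\pi_i\ge Ld/36$.
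\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsubsection{Catalysts and Timers}

There are $\nu\triangleq d^6$ \emph{teams} of $z$ catalysts each, so there are at most $B^{18}$ catalysts. There are also $B^{163}$ timers. Let $\varepsilon=d^{-7}$. For a set $S$, let $n_u(S)$ count its members from team $u$, and let
$$e(S)\triangleq\sum_u\big(n_u(S)-(1+\varepsilon)B\big)^+.$$
Call $S$ \emph{active} if it contains at least $B$ members of every team, at least $2B$ members of some team, and at least $B$ timers. Set $f(S)\triangleq B^{18}$ if $S$ is active, and otherwise
$$f(S)\triangleq\sum_un_u(S)+d^3e(S)+d^{19}\big(e(S)-B\big)^+.$$
The last expression never exceeds $B^{18}$, so $f$ is monotone.

\begin{lemma}\label{lem:cat}
Partition the catalysts and timers arbitrarily, and let $\psi_i$ be the Shapley payment of catalyst $i$ for $f$ in his part. Then $\psi_i\ge1/z$ for every catalyst. Moreover, there are a set $C$ of at least $B^{16}$ catalysts and an integer $y'\le z$ such that, in a set consisting of $C$ and any $y'$ timers, each $i\in C$ pays at most $50\psi_i/d^3$ for $f$.
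\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsubsection{Markers}

For each traveler $i$ and each multiple $w$ of $m^{-2}$ in $[0,B^2/m]$, there are $B^{163}$ markers of \emph{type} $(i,w)$. Let $w_i(S)$ be the largest $w$ such that $S$ contains a marker of type $(i,w)$, or $0$ if there is none.

Call $S$ \emph{enabled} if it contains a catalyst and at least $mB^{-10}$ travelers. For enabled $S$, let
$$h(S)\triangleq\frac\kappa2+\sum_{\text{travelers }i\in S}w_i(S),$$
and let $h(S)\triangleq0$ otherwise. Define
$$c_1(S)\triangleq\max\big\{b(S),\ \min\{b(S)+\kappa,\ h(S)\}\big\}.$$
This function is monotone, and $b\le c_1\le b+\kappa$. It equals $b$ on sets without a catalyst. Although it differs from $b$ by very little, its Shapley payments can be entirely different.

\begin{lemma}\label{lem:mark}
Let $A$ be compatible, and let $(\lambda_i)_{i\in A}$ be numbers in $[0,1/m]$ with sum $1$. There are marker types $(i,w_i)$, $i\in A$, with the following property. Let $G$ consist of $A$, of $B^{16}$ markers of each of these types, of at least $B^{16}$ catalysts, and of some timers. Then each $i\in A$ pays at most $2\lambda_i+3\kappa/m$ for $c_1$ in $G$, and every other member pays a negligible amount.
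\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsubsection{Cost Function}

A coalition is admissible if its travelers are compatible and it has at most $z$ timers and at most $mB^{20}$ markers. Its cost is
$$c\triangleq c_1+c_2+c_3+c_4,$$
where:
\begin{itemize}
\item $c_2(S)\triangleq B^{-41}f(S)$, which is at most $B^{-23}$.
\item $c_3(S)\triangleq2\kappa$ if $S$ has a member who is not a marker, and $c_3(S)\triangleq0$ otherwise.
\item $c_4(S)\triangleq\kappa$ if $S$ contains a traveler. Otherwise, $c_4(S)\triangleq\min\{\kappa,\,jB^2/m\}$, where $j$ is the number of markers in $S$.
\end{itemize}
There are at most $2B^{144}$ marker types, so $n\le B^{308}$.

\begin{lemma}\label{lem:sub}
The cost $c$ satisfies (C1) and (C2), is subadditive, and is at most $2$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Bounding Instability from Below}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
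Take $d=\lfloor(\log_2K)/308\rfloor$, so that $n\le K$. Let $\alpha=Ld/100$. Then $\alpha\le d^2$ and $\alpha=\Omega(\log^2K/\log\log K)$. Given any structure $\cP$, we build a coalition $G$ that $\alpha$-blocks it. Each payment for $c$ is the sum of four non-negative payments, for $c_1,\dots,c_4$.

\emph{Choice of travelers.} At most $B^{18}\le M_k/2$ coalitions of $\cP$ contain a catalyst, and each meets at most one market per tier. So Lemma~\ref{lem:trav} applies to the sets of travelers in the other coalitions. On these coalitions $c_1=b$, and hence $p_i(\cP)\ge\pi_i$ for every traveler.

From the set $A_0$ of that lemma, delete all $i$ with $\pi_i<1/(mB^4)$. This loses at most $L/(2B)$ in total. The remaining set $A$ satisfies
$$\Pi\triangleq\sum_{i\in A}\pi_i\ge\frac{Ld}{40},\qquad\frac1{mB^4}\le\pi_i\le\frac1m\quad(i\in A).$$
In particular, $|A|\ge m$.

\emph{Choice of the other members.} Apply Lemma~\ref{lem:mark} with $\lambda_i=\pi_i/\Pi$. Apply Lemma~\ref{lem:cat} to the partition that $\cP$ induces on the catalysts and timers. Let $G$ consist of $A$, $C$, $y'$ timers, and $B^{16}$ markers of each type $(i,w_i)$. This coalition is admissible.

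We take its timers and markers from coalitions of $\cP$ that contain neither a traveler nor a catalyst. Enough are available. At most $2B^{82}$ coalitions contain a traveler or a catalyst, and each has at most $B^{80}$ timers and at most $B^{80}$ markers, whereas there are $B^{163}$ timers and $B^{163}$ markers of each type.

\emph{Travelers gain.} A traveler pays nothing for $c_2$. By symmetry he pays at most $3\kappa/|A|$ for $c_3+c_4$. Since $\kappa/m\le\pi_i/B$,
$$p_i(G)\le\frac{2\pi_i}{\Pi}+\frac{6\kappa}{m}\le\Big(\frac{80}{Ld}+\frac6B\Big)\pi_i<\frac{p_i(\cP)}{\alpha}.$$

\emph{Catalysts gain.} For $i\in C$, we have $p_i(\cP)\ge B^{-41}\psi_i\ge B^{-58}$. In $G$, he pays a negligible amount for $c_1$ and at most $50p_i(\cP)/d^3$ for $c_2$. He pays at most $2\kappa/m=2B^{-65}$ for $c_3$, and nothing for $c_4$. Thus $p_i(G)\le100p_i(\cP)/d^3<p_i(\cP)/\alpha$.

\emph{Timers gain.} In $\cP$, a chosen timer is one of at most $z$ timers who share $c_3$ equally. So he pays at least $2\kappa/z=2B^{-22}$. In $G$, he pays a negligible amount for $c_1$, at most $B^{-23}$ for $c_2$, at most $2B^{-65}$ for $c_3$, and nothing for $c_4$. He gains a factor of at least $B>\alpha$.

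\emph{Markers gain.} In $\cP$, a chosen marker pays at least $\kappa/(mB^{20})=B^{-85}$ for $c_4$. In $G$, he increases $c_4$ only if he arrives before all travelers, and then by at most $B^2/m$. So he pays at most $B^2/m^2=B^{-118}$ for $c_4$. He pays a negligible amount for $c_1$ and nothing else. His gain also exceeds $\alpha$.

Hence $G$ $\alpha$-blocks $\cP$. With Lemma~\ref{lem:sub}, this proves the first claim.

For the second claim, admit all other coalitions at cost $3d^2n$. The cost remains monotone, and payments in the original coalitions do not change. If a structure uses a new coalition, one of its members pays at least $3d^2>2\alpha$ and $\alpha$-blocks alone. Otherwise the argument above applies.
\end{proof}

\section{Conclusion}

Summability was known to bound the inefficiency of stable coalition structures. For monotone costs, it also guarantees a structure that is approximately stable and approximately optimal, at the price of one harmonic factor. For the Shapley value nearly all of that extra factor is needed, even with subadditive costs. Equal-split and Shapley cost-sharing thus have the same worst-case summability $\cH_K$, but the first always admits a stable structure, while the second has worst-case instability $(\log K)^{2-o(1)}$.

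A factor of order $\log\log K$ remains between Theorems~\ref{thm:upper} and~\ref{thm:lower}. We also do not know whether the lower bound holds when the cost is subadditive and capacity is the only restriction on coalitions. Sharp values for small $K$ would require different constructions.

\section*{Appendix}

\subsection{Travelers}

\begin{proof}[Proof of Lemma~\ref{lem:trav}]
Write $k(i)$ for the tier of traveler $i$. For $S\in\cA$, define
$$Y(S)\triangleq\sum_{i\in S}\frac{\pi_i}{M_{k(i)}},\qquad\varphi_k(S)\triangleq\min\Big\{1,\frac{d\,\tau(S)\,m_k}{s}\Big\}.$$

\emph{Covering.} Fix a completely covered market of tier $k$. We claim that $\sum\varphi_k(S)\ge d$, where the sum is over the sets $S\in\cA$ that meet it. This is clear if $d$ of these sets have $\varphi_k(S)=1$.

Otherwise, the sets with $\varphi_k(S)=1$ meet the market within fewer than $d$ routes. Some nonzero vector is orthogonal to the vectors that define these routes, and its party $g$ avoids them all. Thus $g$ is covered by sets with $\varphi_k(S)<1$. Each of them has $\varphi_k(S)\ge d|S\cap g|/s$, which proves the claim.

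A compatible set meets at most one market per tier, and at least $M_k/2$ markets of tier $k$ are covered. Therefore
\begin{equation}\label{eq:cover}
\sum_{S\in\cA}\sum_{k=1}^L\frac{\varphi_k(S)}{M_k}\ge\frac{Ld}{2}.
\end{equation}

\emph{Charging.} We next show that every $S\in\cA$ satisfies
\begin{equation}\label{eq:charge}
\sum_{k=1}^L\frac{\varphi_k(S)}{M_k}\le9\,Y(S).
\end{equation}
Write $\tau=\tau(S)$. If $\tau<1$, then $Y(S)\ge\tau/M_L$ and $\varphi_k(S)\le d\tau/B$. Now \eqref{eq:charge} follows from $\sum_k1/M_k\le2^L/M_L$ and $d2^L\le B$.

Let $\tau\ge1$. Call a party $g$ \emph{leading} if $|S\cap g|\ge\tau m_g/4$. By time $1/\tau$, w.h.p., a party attaining $\tau$ has filled at least $5/6$ of its quota, while each non-leading party has filled at most $1/3$ of its quota. The function $b$ has then reached $5/6$. Arrivals from non-leading parties have raised it only to values at most $1/3$, so they account for at most $1/3$ of this. Hence the leading parties pay at least $1/2$ minus a negligible amount, and so at least $1/3$.

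Let $\ell$ be the largest tier of a leading party. Then $Y(S)\ge1/(3M_\ell)$. Also $\tau\le4s/m_\ell$, so $\varphi_k(S)\le\min\{1,4d(10d)^{k-\ell}\}$. It follows that
$$M_\ell\sum_{k=1}^L\frac{\varphi_k(S)}{M_k}\le\sum_{j\ge0}2^{-j}+4d\sum_{j\ge1}(5d)^{-j}\le3,$$
which gives \eqref{eq:charge}.

\emph{Averaging.} By \eqref{eq:cover} and \eqref{eq:charge}, $\sum_SY(S)\ge Ld/18$. The left side is the sum, over all tiers, of the average total payment of a market in that tier. In each tier, choose a market that pays at least the average. Every party lies in $B/2$ of the $B-1$ routes of its market, so some route carries at least half of that market's payment. The union $A_0$ of these $L$ routes is compatible and pays at least $Ld/36$.
\end{proof}

\subsection{Catalysts and Timers}

\begin{proof}[Proof of Lemma~\ref{lem:cat}]
All payments in this proof are for $f$.

\emph{Cheap patterns.} Let $v$ be a team and $y$ an integer with $z/(2\nu)\le y\le z/2$. A \emph{$(v,y)$-pattern} consists of $2y$ members of team $v$, $y$ members of every other team, and $y'=\lfloor y/(1+\varepsilon/4)\rfloor$ timers. It has at least $z/2\ge B^{16}$ catalysts. In its arrival process, the following hold w.h.p.
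\begin{itemize}
\item At time $(1+\varepsilon/8)B/y$, every team has at least $B$ arrivals and team $v$ has at least $2B$, but fewer than $B$ timers have arrived.
\item At time $(1+3\varepsilon/8)B/y$, at least $B$ timers have arrived. Team $v$ has at most $(2+\varepsilon)B$ arrivals, and every other team has at most $(1+\varepsilon)B$.
\end{itemize}
The set then becomes active between these two times, at the arrival of a timer, and $e\le B$ until that moment. A catalyst who arrives earlier adds at most $1+d^3$ if he is in team $v$, and adds $1$ otherwise. A catalyst who arrives later adds nothing. So in a $(v,y)$-pattern, a catalyst pays at most
\begin{equation}\label{eq:pattern}
\frac{2d^3B}{y}\ \text{ in team }v,\qquad\frac{2B}{y}\ \text{ in any other team}.
\end{equation}

\emph{Current payments.} For a part $S$ of the partition, let $v(S)$ be a team with the most members in $S$, and put
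$$x(S)\triangleq\min\Big\{\min_un_u(S),\ \tfrac12n_{v(S)}(S)\Big\}.$$
Call catalyst $i$ \emph{overcharged} if $\psi_i\ge d^{12}B/(2z)$. If $x(S)<B$, then no subset of $S$ is active. Every catalyst in $S$ then pays at least $1$ and is overcharged.

Now let $x=x(S)\ge B$. Either some team has exactly $x$ members in $S$, or every team has at most $2x$. In both cases, w.h.p.\ the arrived set is still inactive at time $t_1=(1-\varepsilon)B/x$. This has three consequences.
\begin{enumerate}
\item[(a)] Every catalyst in $S$ pays at least $B/(2x)$, because he adds at least $1$ if he arrives before $t_1$.

\item[(b)] Every member of team $v(S)$ in $S$ pays at least $d^3B/(5x)$. Indeed, w.h.p.\ this team has $(1+\varepsilon)B$ arrivals by time $3B/(4x)$. Each of its arrivals between then and $t_1$ adds at least $d^3$.

\item[(c)] The members of team $u$ in $S$ are overcharged if $u\ne v(S)$ and $n_u(S)\ge(1+12\varepsilon)x$, or if $u=v(S)$ and $n_u(S)\ge2(1+12\varepsilon)x$.
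\end{enumerate}
To prove (c), consider time $t_0=(1-2\varepsilon)B/x$. In the first case, w.h.p.\ team $v(S)$ has at least $(2-6\varepsilon)B$ arrivals and team $u$ has at least $(1+8\varepsilon)B$. In the second, w.h.p.\ team $u$ has at least $2(1+8\varepsilon)B$. Either way, $e\ge B$ and team $u$ is above $(1+\varepsilon)B$. Each arrival from $u$ between $t_0$ and $t_1$ therefore adds at least $d^{19}$. This interval has length $\varepsilon B/x\ge d^{-7}B/z$, which proves (c).

The bound $\psi_i\ge1/z$ follows from (a) and the case $x(S)<B$.

\emph{Counting.} Over the parts with $x(S)\ge B$, let $X$ be the sum of $x(S)$. Let $X_u$ be the same sum restricted to parts with $v(S)=u$. Counting the members of team $u$ gives $X+X_u\le z$. Put $D=z-X$. Then each of these parts has $x(S)\le X_{v(S)}\le D$. Choose a team $v$ with $X_v\le z/\nu$.

Case 1: $D<4z/\nu$. By (a), every catalyst pays at least $\nu B/(8z)$; this also holds in parts with $x(S)<B$. Take any $(v,z/2)$-pattern. By \eqref{eq:pattern}, each of its catalysts pays at most $4d^3B/z$, and so gains a factor of at least $d^3/32$.

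Case 2: $D\ge4z/\nu$. Put $y=\lfloor D/4\rfloor$, so that $z/(2\nu)\le D/5\le y\le z/4$. Note that $12\varepsilon z\le z/\nu$.

By (c), at most $(1+12\varepsilon)(X+X_v)$ members of team $v$ are not overcharged. So at least $D-2z/\nu\ge2y$ of them are overcharged.

In any other team $u$, at most $(1+12\varepsilon)X$ members are neither overcharged nor in a part with $v(S)=u$. At least $D-z/\nu\ge y$ members remain. Each pays at least $d^3B/(5D)$, by (b) or by being overcharged.

Form a $(v,y)$-pattern from these members. By \eqref{eq:pattern}, those in team $v$ gain a factor of at least $d^9y/(4z)\ge d^3/8$. The others gain at least $d^3y/(10D)\ge d^3/50$.

In both cases, let $C$ be the set of catalysts of the pattern.
\end{proof}

\subsection{Markers}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
We have $m\le|A|\le mB^4$ and $0<\tau\triangleq\tau(A)\le B^2$. Let $w_i$ be $\tau\lambda_i$ rounded down to a multiple of $m^{-2}$. Then $w_i\le B^2/m$ and $\tau-B^4/m\le\sum_iw_i\le\tau$. In the arrival process of $G$, the following hold w.h.p.
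\begin{enumerate}
\item[(i)] By time $B^{-15}$, a catalyst and a marker of each chosen type have arrived, but fewer than $mB^{-10}$ travelers have.
\item[(ii)] By time $2B^{-10}$, at least $mB^{-10}$ travelers have arrived.
\item[(iii)] For every $t\in[0,1]$, both $\tau(A(t))$ and $\sum_{i\in A(t)}w_i$ are within $\kappa/8$ of $\tau t$.
\end{enumerate}

For (i), a pool of $B^{16}$ participants has no arrival by time $B^{-15}$ with probability at most $\exp(-B)$. The claims on travelers in (i) and (ii) follow from Chernoff's bound.

For (iii), consider the sums $|A(t)\cap g|/m_g$ and $\sum_{i\in A(t)}w_i$ at a fixed time $t$. Each is a weighted sum of independent indicators, with weights at most $B^2/m$ and total weight at most $B^2$. By Hoeffding's inequality, it differs from its mean by more than $\kappa/32$ with probability at most $2\exp(-m\kappa^2/(512B^4))$. Apply this at all multiples of $B^{-8}$. The sums are monotone in $t$, and their means change by at most $B^{-6}$ between consecutive multiples. This gives (iii).

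Assume (i)--(iii). Before time $B^{-15}$ the arrived set is not enabled, so $c_1=b$. After that time, further catalysts and markers do not change $h$. Timers never affect $c_1$. So only travelers increase $c_1$, and all other members pay a negligible amount.

Once the arrived set is enabled, (iii) gives
$$\tau(A(t))\le h(G(t))\le\tau(A(t))+\kappa,$$
and therefore
$$c_1(G(t))=\min\{1+\kappa,\ h(G(t))\}.$$
A traveler $i$ can thus increase $c_1$ in three ways.
\begin{itemize}
\item He arrives while the set stays disabled. This requires arriving before time $2B^{-10}$, and adds at most $1/m$.
\item His arrival enables the set. This requires a specific rank among the travelers, which has probability $1/|A|\le1/m$. It adds at most $\kappa+1/m$.
\item He arrives when the set is already enabled. This adds at most $w_i$. After time $2/\tau$ it adds nothing, because $h\ge2$ by (iii).
\end{itemize}
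His payment is at most
$$\frac{2B^{-10}}{m}+\frac{\kappa+1/m}{m}+\frac{2w_i}{\tau}$$
plus a negligible amount. This is at most $2\lambda_i+3\kappa/m$.
\end{proof}

\subsection{Cost Function}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
All four terms are monotone and vanish on $\varnothing$, and $c_3+c_4$ is positive on nonempty sets. Also $c\le1+4\kappa+B^{-23}\le2$. By monotonicity, it suffices to check subadditivity for disjoint nonempty $S$ and $T$. We use $b\le c_1+c_2\le b+2\kappa$.

Suppose that both sets contain a traveler. Then
$$c(S\cup T)\le b(S)+b(T)+5\kappa\le c(S)+c(T),$$
since $c_3+c_4=3\kappa$ on each of the three sets.

Suppose that $S$ contains a traveler and $T$ does not. Adding $T$ to $S$ changes none of $b$, $c_3$ and $c_4$. If $T$ has a member who is not a marker, then $c_1+c_2$ rises by at most $2\kappa=c_3(T)$. If $T$ consists of markers, then $c_2$ is unchanged and $c_1$ rises by at most $\min\{\kappa,|T|B^2/m\}=c_4(T)$.

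Suppose finally that neither set contains a traveler. On the subsets of $S\cup T$, the term $c_1$ vanishes and $c_4$ is subadditive. If one of the two sets consists of markers, adding it to the other changes neither $c_2$ nor $c_3$. Otherwise,
$$c_2(S\cup T)+c_3(S\cup T)\le4\kappa=c_3(S)+c_3(T).$$
In each case $c(S\cup T)\le c(S)+c(T)$.
\end{proof}

\end{document}
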